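# A short proof of the convergence of an accelerated proximal gradient method for nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Wang and Xu proved that a monotone accelerated proximal gradient method has trajectories of finite length. Their assumptions are that the objective is a Kurdyka-Łojasiewicz function with bounded sublevel sets, its smooth part has an $L$-Lipschitz gradient, the stepsizes stay in a compact subinterval of $(0,1/L)$, and the momentum parameters stay bounded away from $1$. We give a short, self-contained proof of their theorem. The proximal step enters only through one inequality between function values, and no subgradient is estimated at any iterate.

*2010 Mathematics Subject Classification.* 90C26, 90C30.

*Key words and phrases.* Accelerated proximal gradient method, nonconvex optimization, Kurdyka-Łojasiewicz property, sublevel set, finite length.

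## 1. INTRODUCTION

This note concerns the problem

$$\min_{x\in\mathbb R^d}F(x):=f(x)+g(x),\tag{1.1}$$

in which $f$ has a Lipschitz gradient and $g$ is proper and lower semicontinuous. Neither function has to be convex.

Li, Zhou, Liang and Varshney [8] analysed an accelerated proximal gradient (APG) method for (1.1). It takes a proximal gradient step from $y_k$ to $x_k$, and then extrapolates if doing so lowers $F$. Wang and Xu [10, Theorem 3.2] allowed variable stepsizes and took the momentum parameter $1/(k+1)$. Under the assumptions of Theorem 3.1 below, which include the Kurdyka-Łojasiewicz (KL) property, they proved that $\{x_k\}$ has finite length.

Their proof follows the standard scheme of [1, 4]; see [9] for a general form and [7, Sections 5 and 6] for a particularly concise one. The scheme bounds a subgradient at each iterate by the step length, and treats finite termination separately. It then either uniformizes the KL property over the cluster set or traps the iterates by induction. Finally it derives and solves a recursion between two consecutive step lengths.

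We replace these steps by one observation: *on a ball about $y_k$ of radius proportional to $\|x_k-y_k\|$, the function $F$ stays above $F(x_k)$.* Where the KL inequality holds, the reparametrized function $\varphi\circ F$ must drop across such a ball by half its radius. So each step is bounded directly by a term of a telescoping series. The inequality behind the observation also shows that cluster points are critical, without the sum rule or the closedness of the subdifferential.

The closest earlier argument is that of Bolte, Daniilidis, Ley and Mazet [3, Section 3.4]. They treat the exact proximal point algorithm, whose steps are projections onto sublevel sets, by means of an error bound for those sets. We carry their idea over to the APG method, whose steps need not be such projections. Our two lemmas are variants of known facts, credited below and proved in full. We have not found this proof of the theorem in the literature.

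## 2. PRELIMINARIES

We write $\Gamma(\mathbb R^d)$ for the set of proper lower semicontinuous (lsc) functions $\mathbb R^d\to(-\infty,\infty]$.

**2.1. Subdifferential of Nonconvex Functions.** Let $F\in\Gamma(\mathbb R^d)$ be finite at $x$. A vector $v$ is a Fréchet subgradient of $F$ at $x$ if
$$F(z)\ge F(x)+\langle v,z-x\rangle+o(\|z-x\|)\quad\text{as } z\to x.$$
The subdifferential $\partial F(x)$ consists of all limits of Fréchet subgradients at points $x_j\to x$ with $F(x_j)\to F(x)$. In particular, it contains the Fréchet subgradients at $x$. We put $|\partial F(x)|:=\operatorname{dist}(0,\partial F(x))$ and call $x$ critical if $0\in\partial F(x)$.

We need only *Fermat's rule*, which is immediate from the definition: if $q$ is differentiable and $F+q$ has a finite local minimum at $x$, then $-\nabla q(x)\in\partial F(x)$.

**2.2. Kurdyka-Łojasiewicz Property.**

**Definition 2.1** ([1])**.** A function $F\in\Gamma(\mathbb R^d)$ has the KL property at $\bar x$ if there are a neighborhood $U$ of $\bar x$, a number $\eta\in(0,\infty]$ and a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that

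$$\varphi'\big(F(z)-F(\bar x)\big)\,|\partial F(z)|\ge1\quad\text{whenever } z\in U,\ \ 0<F(z)-F(\bar x)<\eta.\tag{2.2}$$

We call $F$ a KL function if this holds at every $\bar x$ with $\partial F(\bar x)\neq\emptyset$.

The next lemma is a local form of the decrease principle [5] and of the error bound in [2, Theorem 2.1] and [3, Section 2]. Since we can afford to lose a factor $2$, one minimization over a compact set proves it.

**Lemma 2.1.** *Let $F$, $\bar x$, $U$, $\eta$, $\varphi$ be as in Definition 2.1, with $F(\bar x)=0$. Let $B\subset U$ be a closed ball with center $y$ and radius $\rho>0$. If $F(y)<\eta$ and $F>\alpha$ on $B$ for some $\alpha\ge0$, then*

$$\rho\le2\big[\varphi(F(y))-\varphi(\alpha)\big].\tag{2.3}$$

*Proof.* Put $q(w):=\|w-y\|^2/(2\rho)$. On the compact set $K:=\{w\in B:F(w)\le F(y)\}$, the function $F$ has values in $(0,\eta)$ and $\varphi\circ F+q$ is lsc. Let $z$ minimize $\varphi\circ F+q$ on $K$, and put $\mu:=\varphi'(F(z))>0$. By concavity,
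$$q(z)-q(w)\le\varphi(F(w))-\varphi(F(z))\le\mu\,\big(F(w)-F(z)\big),\qquad w\in K.$$
So $z$ minimizes $\mu F+q$ on $K$. It does so on all of $B$, because on $B\setminus K$ this function exceeds its value at $y\in K$.

If $z$ were interior to $B$, Fermat's rule would give $\mu|\partial F(z)|\le\|z-y\|/\rho<1$, contrary to (2.2). Hence $q(z)=\rho/2$, and
$$\varphi(\alpha)+\rho/2\le\varphi(F(z))+q(z)\le\varphi(F(y)).\qquad\square$$

**2.3. Proximal Mappings.** For $g\in\Gamma(\mathbb R^d)$ and $\lambda>0$, let $\operatorname{prox}_{\lambda g}(u)$ be the set of minimizers of $g+\frac1{2\lambda}\|\cdot-u\|^2$. The following inequality is a standard consequence of Taylor's formula; compare the use of two-sided models in [6, Section 3].

**Lemma 2.2.** *Let $F=f+g$, where $g\in\Gamma(\mathbb R^d)$ and $\nabla f$ is $L$-Lipschitz. Let $0<a\le\lambda\le b<1/L$, and put $c:=\frac12(\frac1b-L)>0$ and $C:=\frac12(\frac1a+L)$. If $x\in\operatorname{prox}_{\lambda g}(y-\lambda\nabla f(y))$, then*

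$$F(x)+c\|x-y\|^2\le F(z)+C\|z-y\|^2\quad\text{for all } z\in\mathbb R^d.\tag{2.4}$$

*Proof.* Expanding the square in the definition of the proximal mapping shows that $x$ minimizes

$$m(z):=f(y)+\langle\nabla f(y),z-y\rangle+g(z)+\tfrac1{2\lambda}\|z-y\|^2.\tag{2.5}$$

Integrating $\nabla f$ from $y$ to $z$ gives $|f(z)-f(y)-\langle\nabla f(y),z-y\rangle|\le\frac L2\|z-y\|^2$. Therefore
$$F+c\|\cdot-y\|^2\le m\le F+C\|\cdot-y\|^2,$$
and (2.4) follows from $m(x)\le m(z)$. $\square$

## 3. MAIN RESULTS

The assumptions on (1.1) are those of [10]. There (A1) is written with the undefined symbol $\Gamma_0$; we read it in the wider sense, without convexity.

- **(A1)** $f,g\in\Gamma(\mathbb R^d)$, $\inf F>-\infty$, and all sublevel sets of $F$ are bounded.
- **(A2)** $f$ is differentiable on $\mathbb R^d$ and $\nabla f$ is $L$-Lipschitz.

**Algorithm 1** (APG with variable stepsizes)**.** Choose $x_0\in\mathbb R^d$ and set $y_1=x_0$. For $k=1,2,\dots$ take

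$$x_k\in\operatorname{prox}_{\lambda_kg}\big(y_k-\lambda_k\nabla f(y_k)\big),\qquad v_k=x_k+\beta_k(x_k-x_{k-1}),$$

$$y_{k+1}=\begin{cases}x_k&\text{if }F(x_k)\le F(v_k),\\ v_k&\text{otherwise.}\end{cases}$$

Algorithm 2 of [10] is the case $\beta_k=1/(k+1)$. The theorem below is [10, Theorem 3.2], stated for the wider range of $\beta_k$ that is mentioned there.

**Theorem 3.1.** *Assume (A1) and (A2). Let $\{x_k\}$ be generated by Algorithm 1 with $0<a\le\lambda_k\le b<1/L$ and $0\le\beta_k\le\beta<1$ for all $k$. Then:*

- *(i) $\{x_k\}$ is bounded;*
- *(ii) its set $\Omega$ of cluster points is compact, and $F$ is constant on $\Omega$;*
- *(iii) every point of $\Omega$ is critical for $F$.*

*If $F$ is also a KL function, then $\{x_k\}$ converges to a critical point of $F$, and*

$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|<\infty.\tag{3.6}$$

*Proof.* Put $\delta_k:=\|x_k-y_k\|$. By Lemma 2.2,

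$$F(x_k)+c\,\delta_k^2\le F(z)+C\|z-y_k\|^2\quad\text{for all } z\in\mathbb R^d,\ k\ge1.\tag{3.7}$$

In particular, $F(x_k)$ is finite for $k\ge1$.

*Cluster points.* Taking $z=y_k$ in (3.7) and using the rule that selects $y_k$, we get
$$F(x_k)+c\,\delta_k^2\le F(y_k)\le F(x_{k-1}),\qquad k\ge2.$$
By (A1), $\{x_k\}$ is bounded, $F(x_k)$ decreases to a finite limit, and $\delta_k\to0$. So $\Omega$ is compact, and $\{y_k\}$ is bounded with the same cluster points. After subtracting a constant from $g$, we may assume that $F(x_k)\downarrow0$.

Let $\bar x\in\Omega$. Along a subsequence converging to $\bar x$, lower semicontinuity and (3.7) give
$$F(\bar x)\le0\le F(z)+C\|z-\bar x\|^2\quad\text{for all } z\in\mathbb R^d.$$
The choice $z=\bar x$ shows that $F(\bar x)=0$. Thus $\bar x$ minimizes $F+C\|\cdot-\bar x\|^2$, and $0\in\partial F(\bar x)$ by Fermat's rule. This proves (i)–(iii).

*Summability of $\delta_k$.* Now let $F$ be a KL function. Put $\kappa:=\sqrt{c/(2C)}$, and let $B_k$ be the closed ball with center $y_k$ and radius $\kappa\delta_k$. By (3.7),

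$$F\ge F(x_k)+\tfrac c2\,\delta_k^2\quad\text{on } B_k.\tag{3.8}$$

Fix $\bar x\in\Omega$, with its KL data $U,\eta,\varphi$. Since $\delta_k\to0$ and $F(x_k)\to0$, there are an open ball $V$ about $\bar x$ and an index $N\ge2$ such that $F(x_{N-1})<\eta$, and such that $B_k\subset U$ whenever $k\ge N$ and $y_k\in V$. For these $k$,

$$\kappa\,\delta_k\le2\big[\varphi(F(x_{k-1}))-\varphi(F(x_k))\big].\tag{3.9}$$

Indeed, this is trivial if $\delta_k=0$. Otherwise (3.8) lets us apply Lemma 2.1 to $B_k$ with $\alpha=F(x_k)$, and $F(y_k)\le F(x_{k-1})$.

The right-hand sides of (3.9) are nonnegative for all $k\ge N$, and they telescope. Hence
$$\sum_{k:\ y_k\in V}\delta_k<\infty.$$
A point outside $\Omega$ also has an open neighborhood $V$ with this property, namely one that contains $y_k$ for only finitely many $k$. Finitely many such neighborhoods cover the compact closure of $\{y_k\}$, so $\sum_k\delta_k<\infty$.

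*Finite length.* Put $s_k:=\|x_k-x_{k-1}\|$. Then $s_1=\delta_1$ and
$$s_{k+1}\le\delta_{k+1}+\|y_{k+1}-x_k\|\le\delta_{k+1}+\beta s_k.$$
Summing gives $(1-\beta)\sum_{k=1}^ns_k\le\sum_{k=1}^n\delta_k$ for every $n$, which proves (3.6). So $\{x_k\}$ is a Cauchy sequence, and its limit is critical by (iii). $\square$

**Remark 3.1.** The proof uses the proximal step only through (3.7), so it also covers inexact steps. Let $m_k$ be the function (2.5) with $y=y_k$ and $\lambda=\lambda_k$. Suppose only that
$$m_k(x_k)\le\inf m_k+\sigma\|x_k-y_k\|^2$$
for a fixed $\sigma\in(0,c)$. Then (3.7) holds with $c-\sigma$ in place of $c$, and Theorem 3.1 remains true with the same proof.

For such steps the bound $|\partial F(x_k)|\le\text{const}\cdot\|x_k-y_k\|$, on which the proof in [10] rests, can fail. Take $f=0$, $g=|\cdot|$ on $\mathbb R$, and $\lambda=1$. For every $y\in(0,1]$, the point $x=\sigma y^2/4$ is an admissible step from $y$. It satisfies $|\partial F(x)|=1$, although $|x-y|\to0$ as $y\to0$.
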